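# One Probability per Round: Partial Information Sharing over Continuous Hypothesis Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies social learning of a parameter in $\mathbb R^d$ when each agent may disclose only one probability per round. The network is asked a random yes/no question, such as whether a linear feature of the parameter (a *topic*) lies below a threshold. Agents report their confidence in the answer, complete their neighbors' reports with their own beliefs, and pool the results. We prove that, under explicit identifiability conditions, every belief converges almost surely and in total variation to a Gaussian law whose covariance solves a log-determinant problem. Two thresholds follow. With $d$ topics, every agent recovers the estimate produced by full information sharing. With $d(d+1)/2$ topics, every agent recovers the entire full-sharing belief, even if no agent can identify the parameter alone. The second number is sharp: with fewer topics, there are globally identifiable linear models on which even the parametric rate is lost.

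## I. Introduction

In non-Bayesian social learning, networked agents alternate between a Bayesian update with private data and a pooling step with their neighbors [2]–[4]. The pooling step ordinarily requires each agent to disclose its whole belief. Bordignon, Matta and Sayed [1] asked what can be learned if agents disclose only their confidence in one hypothesis. They showed that a uniform completion of the missing entries can lead the network to accept a false hypothesis, and they described a memory-aware completion as an alternative. Later works analyzed memory-aware rules for a fixed hypothesis [5] and for randomly chosen hypotheses [6], [7]. Compressed beliefs [8] and samples from beliefs [9] have also been considered.

All these results concern finitely many hypotheses. The conclusion of [1] leaves open the continuous case, which arises in estimation and regression, including the question of what partial information should mean there. For continuous parameters and *full* sharing, concentration bounds were obtained in [10], and Wu and Uribe [11] proved Bernstein–von Mises theorems. Paritosh, Atanasov and Martínez [12] proved convergence results for agents that exchange entire marginal densities over their common variables. Efficient point estimates can also be computed by exchanging parameter vectors [13].

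The continuous problem differs from the finite one in a basic way. Finitely many hypotheses can all be revisited regularly. A density has infinitely many degrees of freedom, and at time $n$ it is spread over a region of diameter about $n^{-1/2}$ that keeps moving and shrinking. Only a vanishing fraction of preassigned questions cut through that region. Moreover, when $d\ge2$, finitely many one-dimensional marginals do not determine a general density, so even perfect agreement on all topics leaves most of the belief unspecified.

We keep the constraint of one probability per round and the memory-aware rule, and we determine the resulting beliefs. The main contributions are the following.

1. Every belief is asymptotically Gaussian, with explicit mean and covariance (Theorem 1). The network may be directed, the signals may be dependent across agents, and every individual Fisher matrix may be singular.
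2. With $d(d+1)/2$ topics, the total variation distance between the partial-sharing and full-sharing beliefs vanishes almost surely. After adding finitely many fixed questions if needed, this holds for every regular, globally identifiable model. No smaller number of topics has this property (Theorem 2).
3. A semidefinite condition linking the topics to the Fisher matrices is necessary for learning at the parametric rate. For generalized linear models it is also sufficient (Theorem 3).

A real number could of course encode arbitrary data. Here it is the sender's actual confidence in an exogenous event, and agents store nothing except their current beliefs.

Several ideas in the analysis come from elsewhere. The completion rule is Jeffrey conditioning [14]. Its conservation law parallels tree-reweighted message passing [15] and iterated information projections [16]. The combination of exact means and inexact variances is familiar from Gaussian belief propagation [17]. We also use fractional likelihoods [18], differential operators that isolate one ridge function [19], and Widman's hole-filling iteration [20].

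*Notation:* A density and its measure share one symbol, and $\nu(f)=\int f\,d\nu$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence, $\|\cdot\|_{\sf TV}$ for total variation, and $H^2(\nu,\nu')=\int(\sqrt\nu-\sqrt{\nu'})^2$. The ball of radius $R$ about the origin is $B_R$. The letters $C,c$ denote positive deterministic constants that may change from line to line.

## II. Background

### A. Inference Problem

The hypothesis space $\Theta$ is a compact convex subset of the unit ball of $\mathbb R^d$. The true state $\theta_0$ lies in its interior. At time $i$, agent $k\in\{1,\dots,K\}$ observes $\xi_{k,i}\sim L_k(\cdot|\theta_0)$. The signal profiles are i.i.d. over time, with arbitrary dependence across agents. Put

$$\lambda_{k,i}(\theta)=\log\frac{L_k(\xi_{k,i}|\theta)}{L_k(\xi_{k,i}|\theta_0)},\qquad s_{k,n}=\sum_{i=1}^n\nabla\lambda_{k,i}(\theta_0).$$

**Assumption 1 (Regular Likelihoods).** Each $L_k(\xi|\theta)$ is positive, jointly measurable, and $C^3$ in $\theta$ near $\Theta$. The derivatives of $\log L_k$ of orders one to three are bounded on $\Theta$ by some $b_k(\xi)$, where $\mathbb Ee^{tb_k(\xi_{k,1})}<\infty$ for some $t>0$. At $\theta_0$, we have $\mathbb E\nabla\lambda_{k,1}=0$ and

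$$I_k\triangleq\mathbb E\,\nabla\lambda_{k,1}\nabla\lambda_{k,1}^\top=-\mathbb E\,\nabla^2\lambda_{k,1}.$$

Gaussian and logistic regression with bounded covariates satisfy this assumption. The squared Hellinger distance from the truth and the indistinguishable set of agent $k$ are

$$h_k(\theta)=1-\mathbb Ee^{\lambda_{k,1}(\theta)/2},\qquad \Theta_k=\{\theta\in\Theta:h_k(\theta)=0\}.$$

The function $h_k$ is continuous by Scheffé's lemma, so $\Theta_k$ is closed.

### B. Network Model

Agent $k$ gives weight $a_{\ell k}\ge0$ to agent $\ell$. The matrix $A=[a_{\ell k}]$ is left-stochastic, its graph is strongly connected, and $a_{kk}>0$ for every $k$. Its Perron vector $v$ has positive entries that sum to one, and $Av=v$. We call the model *globally identifiable* if

$$\bigcap_k\Theta_k=\{\theta_0\}\qquad\text{and}\qquad I_{\sf ave}\triangleq\sum_kv_kI_k\ \text{ is positive definite}.$$

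### C. Traditional Social Learning

**Assumption 2 (Positive Initial Beliefs).** Each $\mu_{k,0}$ is a positive Lipschitz density on $\Theta$.

Under full sharing, the beliefs start from $\mu_{k,0}$ and follow

$$\mu^{\sf full}_{k,i}(\theta)\propto\prod_\ell\big[L_\ell(\xi_{\ell,i}|\theta)\,\mu^{\sf full}_{\ell,i-1}(\theta)\big]^{a_{\ell k}}.$$

Our benchmark is the following version of the Bernstein–von Mises theorem of [11]. We include a proof for the present assumptions.

**Proposition 1 (Full Sharing).** Under Assumptions 1 and 2 and global identifiability,

$$\big\|\mu^{\sf full}_{k,n}-\mathcal N\big(\widehat\theta_n,(nI_{\sf ave})^{-1}\big)\big\|_{\sf TV}\xrightarrow{\rm a.s.}0,\qquad \widehat\theta_n\triangleq\theta_0+(nI_{\sf ave})^{-1}\sum_\ell v_\ell s_{\ell,n}.$$

*Proof:* See Appendix A. ∎

## III. Partial Information Sharing

### A. Questions

An *agenda* consists of the following items.

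- *Topics* are unit vectors $u_1,\dots,u_J$, with $J\ge1$, such that the matrices $u_ju_j^\top$ are linearly independent. Thus $J\le d(d+1)/2$, and in this range generic vectors qualify.
- *Landmarks* form a finite, possibly empty, collection of open balls whose boundaries avoid $\theta_0$. They serve only to exclude distant alternatives in nonlinear models.

At time $i$, one item is drawn uniformly, independently of the signals and of earlier draws. It determines a hypothesis of interest $S_i$, common to all agents. If the item is a landmark, $S_i$ is that ball. If it is the topic $u_j$, then

$$S_i=\{\theta:u_j^\top\theta\le t\},\qquad t\text{ uniform on }\delta_i\mathbb Z\cap[-1,1],\qquad \delta_i=2^{-\lceil\frac35\log_2i\rceil}.$$

The threshold grids are nested, and their spacing is somewhat finer than the statistical resolution $i^{-1/2}$.

### B. Social Learning under Partial Information

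Let $S_i[\theta]$ be whichever of $S_i$ and its complement contains $\theta$. Each agent $k$ performs the steps

$$\psi_{k,i}(\theta)\propto L_k(\xi_{k,i}|\theta)^{\eta_i}\,\mu_{k,i-1}(\theta),\tag{1}$$

$$\widehat\psi_{\ell k,i}(\theta)=\psi_{k,i}(\theta)\,\frac{\psi_{\ell,i}(S_i[\theta])}{\psi_{k,i}(S_i[\theta])},\tag{2}$$

$$\mu_{k,i}(\theta)=\frac1{\mathcal Z_{k,i}}\prod_\ell\widehat\psi_{\ell k,i}(\theta)^{a_{\ell k}},\tag{3}$$

where $\mathcal Z_{k,i}$ is a normalizing constant. If one side of the question has zero volume in $\Theta$, we set $\mu_{k,i}=\psi_{k,i}$ and $\mathcal Z_{k,i}=1$.

Agent $\ell$ transmits only the number $\psi_{\ell,i}(S_i)$. Step (2) is the memory-aware completion described in [1], in the form used in [5]. The exponent in (1) is

$$\eta_i=1-\tfrac12(1+\log i)^{-2/3}.$$

This vanishing damping of the Bayesian step is used in the proof and does not affect the limit.

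**Definition 1 (Lossless Sharing).** An agenda is *lossless* for a model if, when both algorithms receive the same signals,

$$\|\mu_{k,n}-\mu_{k,n}^{\sf full}\|_{\sf TV}\xrightarrow{\rm a.s.}0\qquad\text{for every }k.$$

This is much stronger than truth learning. The two algorithms must asymptotically agree on the probabilities of all events, uniformly, including events that are never discussed.

## IV. Performance Analysis

### A. Identifiability through the Agenda

Call a family of symmetric matrices $(M_k)$ *matched* if, for every $j$, the number $u_j^\top M_ku_j$ does not depend on $k$. Call a family of vectors $(x_k)$ matched if the same holds for $u_j^\top x_k$.

**Assumption 3 (Identifiability near the Truth).** The only matched family of positive semidefinite matrices with $I_kM_k=0$ for all $k$ is the zero family.

If this fails, each agent can be uncertain in directions that its own data do not see, while all agents report the same uncertainty on every topic. By compactness, Assumption 3 gives

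$$\sum_kv_k\operatorname{tr}(I_kM_k)\ge c\sum_k\operatorname{tr}M_k\quad\text{for all matched families with }M_k\succeq0.\tag{4}$$

The next condition excludes the same phenomenon at a positive distance from $\theta_0$. Call a landmark *refutable* if its closure misses $\Theta_\ell$ for some $\ell$. Let $\Theta_k^\circ$ be $\Theta_k$ with $\theta_0$ and all refutable landmarks removed.

**Assumption 4 (Identifiability away from the Truth).** Let $\Lambda_k$ be nonnegative, possibly infinite, measures on $\Theta_k^\circ$ with $\Lambda_k(|\theta-\theta_0|^2)<\infty$. Suppose that, for each $j$, their images under $\theta\mapsto u_j^\top(\theta-\theta_0)$ coincide on $\mathbb R\setminus\{0\}$. Then all $\Lambda_k$ vanish.

**Proposition 2 (Sufficient Conditions).** Assumptions 1 and 3 imply Assumption 4 in either of the following cases:

a) $\Theta_k\subseteq\theta_0+\ker I_k$ for all $k$.

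b) The model is globally identifiable, and the landmarks cover $\Theta$ and have sufficiently small radii. The required radius depends on the likelihoods, $\theta_0$ and the topics.

*Proof:* See Appendix A. ∎

Case a) needs no landmarks. It includes generalized linear models whose response law determines the linear predictor.

### B. Limiting Beliefs

Define $(\Sigma_k)$ and, for any family of vectors $s=(s_k)$, define $(\bar x_k(s))$ by

$$(\Sigma_k)=\underset{(M_k)\text{ matched},\ M_k\succ0}{\arg\max}\ \sum_kv_k\big[\log\det M_k-\operatorname{tr}(I_kM_k)\big],\tag{5}$$

$$(\bar x_k(s))=\underset{(x_k)\text{ matched}}{\arg\max}\ \sum_kv_k\big[s_k^\top x_k-\tfrac12x_k^\top I_kx_k\big].\tag{6}$$

By (4) and strict concavity, (5) has a unique solution. Applying (4) to $M_k=x_kx_k^\top$ shows that (6) also has a unique solution, which is linear in $s$. The Lagrange conditions are

$$\Sigma_k^{-1}=I_k+\sum_j\zeta_{k,j}u_ju_j^\top,\qquad I_k\bar x_k(s)=s_k+\sum_j\zeta'_{k,j}u_j,\tag{7}$$

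where $\sum_kv_k\zeta_{k,j}=\sum_kv_k\zeta'_{k,j}=0$ for each $j$. The multipliers $\zeta'$ can be chosen linear in $s$.

**Theorem 1 (Bernstein–von Mises Theorem under Partial Information).** Under Assumptions 1–4, with $s_n=(s_{k,n})_k$, every agent satisfies

$$\Big\|\mu_{k,n}-\mathcal N\Big(\theta_0+\frac{\bar x_k(s_n)}n,\ \frac{\Sigma_k}n\Big)\Big\|_{\sf TV}\xrightarrow{\rm a.s.}0 .$$

*Proof:* See Appendix D, which uses Appendices B and C. ∎

The proof has three parts. First, the total disagreement expressed up to time $n$ is only $O(\log n)$, so agents nearly agree on all topics at most instants. Second, communication adds to the log-beliefs only functions of single topics, and these cancel in the network average. A rigidity argument shows that this structure, together with near agreement, forces the Gaussian form. Third, a maximal inequality extends the conclusion from most instants to all instants.

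**Corollary 1 (Estimates and Confidence).** Under Assumptions 1–4:

1. If the topics span $\mathbb R^d$, every Gaussian in Theorem 1 is centered at the full-sharing estimate $\widehat\theta_n$.
2. For every topic, $u_j^\top\Sigma_ku_j\ge u_j^\top I_{\sf ave}^{-1}u_j$.
3. For a single topic $u$, we have $(u^\top\Sigma_ku)^{-1}=\sum_\ell v_\ell\min_{u^\top x=1}x^\top I_\ell x$.

*Proof:* See Appendix E. ∎

In part 1, the coordinatewise median of each belief equals $\widehat\theta_n+o(n^{-1/2})$. If $A$ is doubly stochastic and the agents' signals are independent, this median attains the Cramér–Rao covariance $(n\sum_kI_k)^{-1}$ of a fusion center asymptotically. Part 2 says that, in the limit, agents are never more confident about a topic than under full sharing. Part 3 is the continuous counterpart of the fixed hypothesis of interest in [1]: each agent eliminates the nuisance parameters alone, and the remaining information is averaged.

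### C. The Number of Topics

**Theorem 2 (Lossless Sharing).** Let Assumptions 1 and 2 hold.

1. If $J=d(d+1)/2$, the agenda is lossless for every globally identifiable model that falls under case a) or b) of Proposition 2. In particular, every globally identifiable model admits a lossless agenda.
2. If $J<d(d+1)/2$ and $K\ge2$, then, whatever the landmarks, there is a globally identifiable linear Gaussian model for which the agenda is not lossless. There is also one for which Assumption 3 fails.

*Proof:* See Appendix E. ∎

One choice in part 1 consists of the coordinate vectors $e_a$ and the vectors $(e_a+e_b)/\sqrt2$ for $a<b$.

### D. Necessity of Assumption 3

Let $r_n=\sum_k\psi_{k,n}(|\theta-\theta_0|)$ be the total mean error of the intermediate beliefs.

**Theorem 3 (Parametric Rate).** Let Assumptions 1 and 2 hold. Each statement below holds almost surely along a random set of times of density one.

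1. Under Assumptions 3 and 4, $r_n=O\big(\sqrt{\log\log n/n}\big)$.
2. If Assumption 3 fails, $r_n\ge c\sqrt{\log n/n}$.

*Proof:* See Appendix F. ∎

The iterated logarithm in part 1 comes from the ordinary almost-sure fluctuation of the score. By Proposition 2, Assumption 3 is therefore necessary and sufficient for this rate in generalized linear models.

## V. Illustrative Example

Take $d=K=2$, $v=(\frac12,\frac12)$, and independent signals $\xi_{k,i}\sim\mathcal N(I_k^{1/2}\theta_0,\mathrm{Id})$, where

$$I_1=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad I_2=\begin{pmatrix}1&-\rho\\ -\rho&1\end{pmatrix},\qquad 0<\rho<1.$$

Solving (5) and (6) gives the following values for the first coordinate of the limiting Gaussian.

| Shared information | $n\,\times$ sampling variance of its center | $n\,\times$ its variance |
|---|---|---|
| Topic $e_1$ | $1/(2(1-\rho^2))$ | $1/(1-\rho^2)$ |
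| Topics $e_1,e_2$ | $1/2$ | $1/(1-\rho^2)$ |
| Topics $e_1,e_2,(e_1+e_2)/\sqrt2$ | $1/2$ | $1$ |
| Entire beliefs | $1/2$ | $1$ |

With two topics, the agents find the efficient estimate but remain as uncertain as they would be in isolation. The third topic removes this excess uncertainty.

At $\rho=1$, one agent observes only the sum of the coordinates and the other only their difference. The model is still globally identifiable. With the two coordinate topics, however, the matrices $M_1=I_2$ and $M_2=I_1$ violate Assumption 3, and the parametric rate is lost. The agenda with three topics remains lossless.

## VI. Concluding Remarks

For a continuous parameter, one probability per round suffices to reproduce asymptotically the beliefs of traditional social learning. Problems (5) and (6) describe exactly what is lost with a smaller agenda.

Several questions remain open. The proof uses the vanishing damping in (1), the finite threshold grids, and the linear independence of the matrices $u_ju_j^\top$. We have not shown that these can be dropped. The results are asymptotic, and the dependence of the transient on the dimension and the network is not quantified. Finally, part 2 of Theorem 3 may be far from tight. When Assumption 3 fails, the beliefs might not concentrate at all.

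## Appendix A: Preliminaries and Proofs of Propositions 1 and 2

Throughout the appendices we translate coordinates so that $\theta_0=0$. No argument depends on the offset of the threshold grids. "For large $n$" means almost surely, for all $n$ beyond a random index.

Let $W_i$ be centered i.i.d. variables with an exponential moment, and let $c_i\in[0,1]$ be deterministic. Bernstein's inequality, a union bound and the Borel–Cantelli lemma give, for large $n$,

$$\Big|\sum_{a<i\le b}c_iW_i\Big|\le C\big(\sqrt{(b-a)\log n}+\log n\big)\qquad(0\le a<b\le n).\tag{8}$$

Define

$$N_n=\sum_{i\le n}\eta_i\in[n/2,n],\qquad \tilde s_{k,n}=\sum_{i\le n}\eta_i\nabla\lambda_{k,i}(0),\qquad \Delta_{k,n}=\tilde s_{k,n}/\sqrt{N_n}.$$

By (8), $|\Delta_{k,n}|\le C\sqrt{\log n}$ for large $n$. Taylor's formula and (8) give, uniformly in $|x|\le3n^{1/25}$,

$$\sum_{i\le n}\eta_i\lambda_{k,i}(x/\sqrt{N_n})=\Delta_{k,n}^\top x-\tfrac12x^\top I_kx+O(n^{-1/3}).\tag{9}$$

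Since $\sum_i(1-\eta_i)^2/i<\infty$, Kolmogorov's convergence criterion and Kronecker's lemma give the first of the estimates

$$\tilde s_{k,n}-s_{k,n}=o(\sqrt n)\ \text{ a.s.},\qquad n-N_n=O(n\log^{-2/3}n).\tag{10}$$

The second follows directly from the definition of $\eta_i$.

*Proof of Proposition 1:* The powers $A^i$ converge geometrically to $v\mathbf 1^\top$, and $\max_{i\le n}b_\ell(\xi_{\ell,i})=O(\log n)$ almost surely. Unrolling the recursion therefore gives

$$\log\frac{\mu^{\sf full}_{k,n}(\theta)}{\mu^{\sf full}_{k,n}(0)}=\sum_{i\le n}\sum_\ell v_\ell\lambda_{\ell,i}(\theta)+O(|\theta|\log n).$$

Apply the uniform law of large numbers to the Hessians near $0$ and to the log-likelihoods away from $0$. By global identifiability, the right side is at most $C\sqrt{n\log n}\,|\theta|-cn|\theta|^2$ on $\Theta$ for large $n$. Hence, in the variable $x=\sqrt n\theta$, the integral of its exponential over $|x|>\log n$ tends to zero.

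On $|x|\le\log n$, expansion (9), with all weights equal to one, shows that the right side equals

$$n^{-1/2}\sum_\ell v_\ell s_{\ell,n}^\top x-\tfrac12x^\top I_{\sf ave}x+o(1).$$

The exponential of this expression has integral bounded away from zero on that region. Normalizing proves the claim. ∎

*Proof of Proposition 2:* Given measures as in Assumption 4, put $M_k=\int\theta\theta^\top d\Lambda_k$. This family is matched. In case a), $I_kM_k=0$, so all $M_k$ vanish, and hence so do all $\Lambda_k$.

For case b), let $\theta\in\Theta_k$. Then $\lambda_{k,1}(\theta)=0$ almost surely, and Taylor's formula gives $\theta^\top I_k\theta\le C|\theta|^4$. By (4), there is $\rho>0$ such that the $\Lambda_k$ vanish whenever they are all carried by $B_\rho$.

By compactness and global identifiability, there is $r>0$ such that $\max_\ell\operatorname{dist}(\theta,\Theta_\ell)\ge3r$ for all $\theta\in\Theta$ with $|\theta|\ge\rho$. A landmark of radius at most $r$ that contains such a point is refutable. Thus $\Theta_k^\circ\subseteq B_\rho$, which completes the proof. ∎

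## Appendix B: Cumulative Disagreement

The thresholds of topic $j$, extended periodically to $\mathbb R$, cut the line into *bins* $(t,t+\delta]$. A *balanced ridge family* is a family of functions

$$F_k(\theta)=\sum_jf_{k,j}(u_j^\top\theta),$$

where each $f_{k,j}$ is constant on the bins of topic $j$ and $\sum_kv_kf_{k,j}=0$ for every $j$. We use the same terms after rescaling $\theta$. Constants with zero $v$-average can always be absorbed into $f_{k,1}$.

Define

$$X_i=\sum_kv_k\log\mu_{k,i-1}(e^{\eta_i\lambda_{k,i}}),\qquad Y_i=-\sum_kv_k\log\mathcal Z_{k,i},\qquad \Phi_n=\sum_{i\le n}X_i-\sum_{i<n}Y_i.$$

**Lemma 1 (Conservation Law).** On $\Theta$,

$$\log\psi_{k,n}=\log\mu_{k,0}+\sum_{i\le n}\eta_i\lambda_{k,i}+F_k+F_k^{\sf land}-\Phi_n.\tag{11}$$

Here $(F_k)$ is a balanced ridge family with bin length $\delta_n$. Each $F_k^{\sf land}$ is a linear combination of landmark indicators, and $\sum_kv_kF_k^{\sf land}=0$.

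Moreover, if $g_k$ are bounded densities on $\Theta$ such that $g_k(S_i)$ does not depend on $k$, then

$$\sum_kv_k\mathrm{KL}(g_k\|\mu_{k,i})=\sum_kv_k\mathrm{KL}(g_k\|\psi_{k,i})-Y_i.\tag{12}$$

*Proof:* By (2) and (3),

$$\log\frac{\mu_{k,i}(\theta)}{\psi_{k,i}(\theta)}+\log\mathcal Z_{k,i}=\sum_\ell a_{\ell k}\log\psi_{\ell,i}(S_i[\theta])-\log\psi_{k,i}(S_i[\theta]).$$

The right side is constant on $S_i$ and on its complement. Its $v$-average vanishes because $Av=v$. Integrating against $g_k$ gives (12). Summing over time, and using (1) and the nesting of the grids, gives (11). ∎

For a family $\nu=(\nu_k)$ of probability measures on $\Theta$, put $\sigma(\nu)=\sum_k\nu_k(|\theta|^2)$. Define its *disagreement* by

$$D_\delta(\nu)=\mathbb E_S\sum_{k,\ell}H^2\big(\mathrm{Ber}(\nu_k(S)),\mathrm{Ber}(\nu_\ell(S))\big),$$

where $S$ is a random question with grid spacing $\delta$.

**Lemma 2 (Stable Identifiability).** Under Assumptions 1, 3 and 4, for every $\nu$ and every dyadic $\delta\le1$,

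$$\sigma(\nu)\le C\Big[\sum_k\nu_k(h_k)+D_\delta(\nu)+\delta^2\Big].$$

*Proof:* Otherwise there is a sequence of pairs $(\nu,\delta)$ along which the bracket is $o(\sigma)$, where $\sigma=\sigma(\nu)>0$.

We first compare moments. Fix a topic $u$ and an integer $m\ge2$, and write $z=u^\top\theta$. Let $p_k(t)$ be the $\nu_k$-probability that the question with threshold $t$ separates $\theta$ from $0$. Markov's inequality gives $t^2p_k(t)\le\sigma$.

Rounding $z$ up to the grid changes $z^m$ by at most $C\delta(|z|+\delta)$. The rounded function is a constant plus a linear combination of the separation indicators, with coefficients at most $C\delta(|t|+\delta)$ in absolute value. There are $O(1/\delta)$ thresholds, and $\delta\sum_t(\sqrt{p_k(t)}-\sqrt{p_\ell(t)})^2\le CD_\delta$. The Cauchy–Schwarz inequality therefore gives

$$|\nu_k(z^m)-\nu_\ell(z^m)|\le C(\sqrt{D_\delta}+\delta)(\sqrt\sigma+\delta)=o(\sigma).\tag{13}$$

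Next, regard $|\theta|^2\nu_k/\sigma$ as a measure on the compact space

$$\{(\theta,\omega):\theta\in\Theta,\ |\omega|=1,\ \theta=|\theta|\omega\}.$$

Along a subsequence these measures converge weakly to measures $w_k$ whose total masses sum to one.

Extend $h_k(\theta)/|\theta|^2$ to $\theta=0$ by the value $\frac18\omega^\top I_k\omega$. Since $h_k=\frac12\mathbb E(e^{\lambda_{k,1}/2}-1)^2$, Fatou's lemma shows that the extension is lower semicontinuous. Its integral under $w_k$ is thus zero. Also, if the closure of a landmark $O$ misses $\Theta_\ell$, then

$$\nu_k(O)\le2\nu_\ell(O)+CD_\delta\le C\nu_\ell(h_\ell)+CD_\delta=o(\sigma).$$

Since $O$ is open, $w_k$ gives it no mass. Consequently, $w_k$ is carried by

$$\{\theta\in\Theta_k^\circ\}\cup\{\theta=0,\ I_k\omega=0\}.$$

By (13), $\int(u^\top\omega)^2(u^\top\theta)^{m-2}dw_k$ does not depend on $k$. Moments determine compactly supported measures, so the image of $(u^\top\omega)^2w_k$ under $u^\top\theta$ does not depend on $k$. Dividing this image by $z^2$ away from zero shows that the measures $\Lambda_k=|\theta|^{-2}w_k|_{\theta\ne0}$ satisfy the hypotheses of Assumption 4. Hence they vanish.

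The matrices $M_k=\int\omega\omega^\top dw_k$ are then matched, satisfy $I_kM_k=0$, and have traces summing to one. This contradicts Assumption 3. ∎

Write $D_i=D_{\delta_i}((\psi_{k,i})_k)$ and $\sigma_i=\sigma((\psi_{k,i})_k)$.

**Lemma 3 (Logarithmic Total Disagreement).** Under Assumptions 1 and 2, for large $n$,

$$|\Phi_n|\le C\log n,\qquad\sum_{i\le n}D_i\le C\log n.$$

If Assumptions 3 and 4 also hold, then $\sum_{i\le n}\sigma_i\le C\log^2n$ for large $n$.

*Proof:* Let $\pi_k=\mathrm{Ber}(\psi_{k,i}(S_i))$ and $\pi_k'=\mathrm{Ber}(\mu_{k,i}(S_i))$. Then $\pi_k'=\mathcal Z_{k,i}^{-1}\prod_\ell\pi_\ell^{a_{\ell k}}$, so

$$-\log\mathcal Z_{k,i}=\sum_\ell a_{\ell k}\mathrm{KL}(\pi'_k\|\pi_\ell)\ge\sum_\ell a_{\ell k}H^2(\pi_k',\pi_\ell).$$

The beliefs $\mu_{k,i}$ and $\psi_{k,i}$ have the same conditional laws on each side of $S_i$, so $H(\mu_{k,i},\psi_{k,i})=H(\pi_k',\pi_k)$. Using $a_{kk}>0$, connectivity and the triangle inequality, we obtain

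$$Y_i\ge c\sum_{k,\ell}H^2(\pi_k,\pi_\ell)+c\sum_kH^2(\mu_{k,i},\psi_{k,i})\ge0.\tag{14}$$

The map $\eta\mapsto\mathbb Ee^{\eta\lambda_{k,i}(\theta)}$ is convex. It equals $1-h_k(\theta)$ at $\eta=\frac12$ and $1$ at $\eta=1$. Its value at $\eta_i$ is therefore at most $1-2(1-\eta_i)h_k(\theta)$. By Hölder's inequality,

$$\exp\sum_{i\le n}\Big[X_i+2(1-\eta_i)\sum_kv_k\mu_{k,i-1}(h_k)\Big]$$

is a nonnegative supermartingale, so it is almost surely bounded. Thus

$$\sup_n\Big[\Phi_n+\sum_{i<n}Y_i+2\sum_{i\le n}(1-\eta_i)\sum_kv_k\mu_{k,i-1}(h_k)\Big]<\infty\quad\text{a.s.}\tag{15}$$

Hölder's inequality also gives $\int\prod_k\psi_{k,n}^{v_k}\le1$. Insert (11), restrict the integral to $|\theta|\le N_n^{-1/2}$, and use (9). This yields $\Phi_n\ge-C\log n$. Together with (15), it gives for large $n$

$$|\Phi_n|\le C\log n,\qquad\sum_{i\le n}Y_i\le C\log n,\qquad\sum_{i\le n}\sum_k\mu_{k,i}(h_k)\le C\log^2n.$$

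Condition on everything that precedes the draw of $S_i$. The first sum in (14) is bounded and has conditional mean $D_i$. Hence $\exp\sum_{i\le n}(cD_i-Y_i)$ is a nonnegative supermartingale for small $c$. This proves the bound on $\sum D_i$.

Finally, $0\le h_k\le1$ and (14) imply $\psi_{k,i}(h_k)\le2\mu_{k,i}(h_k)+CY_i$. Lemma 2 and $\sum_i\delta_i^2<\infty$ give the bound on $\sum\sigma_i$. ∎

## Appendix C: An Estimate for Ridge Functions

If the agents had identical topic marginals, a balanced ridge family would have zero expectation on network average. The next deterministic lemma is a localized and stable form of this fact. It requires no prior bound on the individual ridge functions.

**Lemma 4 (Approximate Cancellation).** Let $\nu_k$ be compactly supported densities on $\mathbb R^d$, and let $(F_k)$ be a balanced ridge family with bin length $w\le1$. Let $R\ge1$ and $W\ge1+\log(1/w)$. Suppose that $\log\nu_k\ge F_k-W$ on $B_{3R}$ for all $k$. Define

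$$p(R)=\sum_k\nu_k(B_R^c),\qquad\mathcal E=\sum_{k,j,t}\big|\nu_k(u_j^\top x\le t)-\nu_1(u_j^\top x\le t)\big|,$$

where $t$ runs over the thresholds of topic $j$. Then

$$\Big|\sum_kv_k\int_{B_R}F_k\,d\nu_k\Big|\le CW\big(p(R)+\mathcal E\big),$$

where $C$ depends only on $v$, $d$ and the topics.

*Proof:* *Step 1: averages of $F_k$.* Let $E\subseteq B_{3R}$ have volume at least $cw$. By Jensen's inequality, the average of $F_k^+$ over $E$ is at most $W+\log(1+1/|E|)\le CW$. Since $\sum_kv_kF_k=0$, the average of $|F_k|$ over $E$ is also at most $CW$.

*Step 2: each ridge function is nearly affine.* Fix $j$ and write $x=zu_j+y$ with $y\perp u_j$. Let $\mathcal I_j\subseteq[-2R,2R]$ be the union of the bins that meet $[-R,R]$. By linear independence, there is a symmetric matrix $P_j$ with $u_{j'}^\top P_ju_{j'}=\mathbf 1\{j'=j\}$. In the sense of distributions,

$$\operatorname{tr}(P_j\nabla^2)F_k=f_{k,j}''(z).$$

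Choose a fixed smooth probability density supported in the unit ball of $u_j^\perp$, and dilate it by $R$. Integrate the identity in $y$ against the dilated density. Moving the $y$-derivatives onto that density gives

$$f_{k,j}''=A_0''+A_1'+A_2,\qquad A_r(z)=\int F_k(zu_j+y)\chi_r(y)\,dy.$$

The kernels $\chi_r$ are supported in $|y|\le R$ and satisfy $|\chi_r|\le CR^{-(d-1)-r}$. If $d=1$, simply take $A_0=F_k$ and $A_1=A_2=0$.

By Step 1, the average of $|A_r|$ over each bin of $\mathcal I_j$ is at most $CWR^{-r}$. Integrating twice gives

$$f_{k,j}(z)=\alpha_{k,j}+\beta_{k,j}z+A_0(z)+\int_0^zA_1+\int_0^z\!\!\int_0^{z'}A_2\qquad\text{a.e.}$$

The coefficients $\alpha_{k,j},\beta_{k,j}$ depend linearly on the ridge functions of agent $k$, so their $v$-averages vanish. On each bin of $\mathcal I_j$, the last three terms have average absolute value at most $CW$. Since $f_{k,j}$ is constant on that bin, it follows that

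$$|\beta_{k,j}|\,w\le CW,\qquad|f_{k,j}(z)-\alpha_{k,j}-\beta_{k,j}z|\le CW\quad(z\in\mathcal I_j).\tag{16}$$

*Step 3: removing the affine part of the sum.* By Step 1 and (16), the affine function $\sum_j(\alpha_{k,j}+\beta_{k,j}u_j^\top x)$ has average absolute value at most $CW$ on $B_R$. Thus

$$\Big|\sum_j\alpha_{k,j}\Big|\le CW,\qquad\Big|\sum_j\beta_{k,j}u_j\Big|\le CW/R.$$

For each $k$, project the two coefficient vectors orthogonally onto the subspaces where these sums vanish. This changes $\alpha$ by at most $CW$ and $\beta$ by at most $CW/R$. It preserves (16), with a new constant, and it preserves the zero $v$-averages.

*Step 4: extension.* Let $\tilde f_{k,j}=f_{k,j}$ on $\mathcal I_j$. On every other bin, let $\tilde f_{k,j}$ be the value of $\alpha_{k,j}+\beta_{k,j}z$ at the right endpoint. The resulting ridge family $(\tilde F_k)$ is balanced and equals $(F_k)$ on $B_R$. By (16), all jumps of $\tilde f_{k,j}$ are at most $CW$. By (16) and Step 3, $|\tilde F_k|\le CW$ everywhere. Hence

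$$\sum_kv_k\int_{B_R}F_k\,d\nu_k=\sum_{k,j}v_k\int\tilde f_{k,j}(u_j^\top x)\,d(\nu_k-\nu_1)+O(Wp(R)).$$

Summation by parts bounds the sum on the right by $CW\mathcal E$. ∎

## Appendix D: Proof of Theorem 1

### 1. Rescaled beliefs

Fix a large $n$, and let $\nu_k$ be the density of $x=\sqrt{N_n}\theta$ under $\psi_{k,n}$. The bins now have length $w=\delta_n\sqrt{N_n}\asymp n^{-1/10}$. The landmark indicators are constant on $|x|\le3n^{1/25}$. On this ball, (9), (11) and Lemma 3 give

$$\log\nu_k(x)=\Delta_{k,n}^\top x-\tfrac12x^\top I_kx+F_k(x)-\Gamma_n+O(n^{-1/3}),\tag{17}$$

where $(F_k)$ is a balanced ridge family and $|\Gamma_n|\le C\log n$.

At most $|\theta|/\delta_n+1$ thresholds of a topic separate $\theta$ from $0$. In the notation of Lemma 2, applied to the beliefs $\psi_{k,n}$, this gives $\sum_tp_k(t)\le r_n/\delta_n+1$. By the Cauchy–Schwarz inequality,

$$\mathcal E\le C\delta_n^{-1}\sqrt{D_n(r_n+\delta_n)}.\tag{18}$$

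Both (17) and (18) use only Assumptions 1 and 2.

Now impose Assumptions 3 and 4. Write $\Delta_n=(\Delta_{k,n})_k$ and $\gamma_k=\mathcal N(\bar x_k(\Delta_n),\Sigma_k)$. Let $Z$ be a standard Gaussian vector conditioned on $|Z|\le\log n$, and let $g_{k,n}$ be the law of

$$\big(\bar x_k(\Delta_n)+\Sigma_k^{1/2}Z\big)\big/\sqrt{N_n}.$$

The vector $Z$ is rotationally invariant, and the families in (5) and (6) are matched. Therefore **the law of $u_j^\top\theta$ under $g_{k,n}$ is exactly the same for all $k$**.

### 2. Near agreement forces the Gaussian form

**Lemma 5 (Rigidity).** There is a deterministic $\kappa\in(0,1/100]$ such that, for large $n$,

$$D_n+\sigma_n\le n^{2\kappa-1}\quad\Longrightarrow\quad\sum_kv_k\mathrm{KL}(g_{k,n}\|\psi_{k,n})\le n^{-\kappa}.$$

*Proof:* Put $\varepsilon=n^{-1/20}$. The constants below do not depend on $\kappa\le1/100$. By (7),

$$\log\gamma_k(x)=\Delta_{k,n}^\top x-\tfrac12x^\top I_kx+\sum_jq_{k,j}(u_j^\top x)+c_{k,n},$$

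where $|c_{k,n}|\le C\log n$ and

$$q_{k,j}(z)=-\tfrac12\zeta_{k,j}z^2+\big(\zeta'_{k,j}+\zeta_{k,j}u_j^\top\bar x_k(\Delta_n)\big)z.$$

Because the means are matched, $\sum_kv_kq_{k,j}=0$. On $|z|\le3n^{1/25}$, rounding $z$ to the grid changes $q_{k,j}$ by at most $Cn^{1/25}w\le C\varepsilon$. Subtracting from (17), we obtain

$$\log\frac{\nu_k}{\gamma_k}=F_k'-G+O(\varepsilon)\qquad\text{on }B_{3n^{1/25}},\tag{19}$$

where $(F_k')$ is a balanced ridge family and $G$ is a number with $|G|\le C\log n$.

Integrate (19) against the rescaled $g_{k,n}$ and average with the weights $v_k$. The ridge terms cancel because the topic marginals coincide. The truncation of $Z$ contributes $o(\varepsilon)$. Thus

$$\sum_kv_k\mathrm{KL}(g_{k,n}\|\psi_{k,n})=G+O(\varepsilon).\tag{20}$$

It remains to bound $G$ from above. For $\log n\le R\le n^{1/25}$, define

$$Q(R)=\sum_kv_k\int_{B_R}\Big(\nu_k\log\frac{\nu_k}{\gamma_k}-\nu_k+\gamma_k\Big).$$

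The integrands are nonnegative. Since $r_n\le\sqrt{K\sigma_n}$, the hypothesis and (18) give

$$R^2\mathcal E\le Cn^{2/25-3/20+3\kappa/2}\le C\varepsilon.$$

Moreover, $\log\gamma_k\ge-CR^2$ on $B_{3R}$. By (19), Lemma 4 applies to $(F_k')$ with $W=CR^2$. Substituting (19) into $Q(R)$ and using $|G|\le CR^2$, we find

$$G+Q(R)\le CR^2p(R)+C\varepsilon.\tag{21}$$

In the other direction, mass far from the origin must increase $Q$. For some $c_0>0$, we have $\gamma_k(B_R^c)\le e^{-2c_0R^2}$ whenever $R\ge\log n$. Apply the inequality

$$a\log(a/b)-a+b\ge ta-be^t$$

on $B_{2R}\setminus B_R$, with $t=c_0R^2$. For $2R\le n^{1/25}$, it gives

$$Q(2R)-Q(R)\ge4c_1R^2\big(p(R)-p(2R)\big)-\varepsilon,\tag{22}$$

where $4c_1=c_0\min_kv_k$.

Set $V(R)=G+Q(R)+c_1R^2p(R)$. By (22) and then (21),

$$V(2R)-V(R)\ge3c_1R^2p(R)-\varepsilon\ge c_2\big(V(R)-C_2\varepsilon\big)$$

for constants $c_2,C_2>0$. Equivalently,

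$$V(R)-C_2\varepsilon\le(1+c_2)^{-1}\big(V(2R)-C_2\varepsilon\big).$$

Start at $R=\log n$ and iterate $\lfloor\log_2(n^{1/25}/\log n)\rfloor$ times. At the first radius, $G\le V$. At the last radius, (21) and Markov's inequality give

$$V\le CN_n\sigma_n+C\varepsilon\le Cn^{2\kappa}.$$

Hence $G\le Cn^{2\kappa-c_3}+C\varepsilon$, where $c_3>0$ does not depend on $\kappa$. Choose $\kappa=\min(c_3/4,1/100)$ and use (20). ∎

### 3. From most instants to all instants

Let $m$ be a large power of two, and put

$$T=\lceil m^{1-\kappa}\rceil,\qquad\varrho=m^{-1/2}\log^2m,\qquad q=1/\eta_{3m}\in(1,2].$$

Call $i\in[m/2,2m]$ *accurate* if all $g_{k,i}$ are supported in $B_\varrho$ and

$$\sum_kv_k\mathrm{KL}(g_{k,i}\|\mu_{k,i})\le2m^{-\kappa}.$$

This event is determined by the history up to time $i$. By Lemma 3, for large $m$, any $T$ consecutive instants in $[m/2,2m]$ include one with

$$D_i+\sigma_i\le Cm^{\kappa-1}\log^2m\le i^{2\kappa-1}.$$

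That instant is accurate, by Lemma 5, (12) and $|\Delta_{k,i}|\le C\sqrt{\log i}$.

Fix $a\in\{m-T,m,m+T,\dots\}$ with $a+T\le2m$. Let $\tau$ be the first accurate instant in $[a,a+T)$. We work on the event that $\tau$ exists and condition on the history up to $\tau$. Write $g_k=g_{k,\tau}$, and define

$$U_i=\varrho^2+\sum_kv_k\mathrm{KL}(g_k\|\mu_{k,i}),\qquad\tau\le i\le a+2T.$$

**Lemma 6 (Persistence).** For $\tau<i\le a+2T$, conditionally on the history up to time $i-1$,

$$\|U_i\|_{L^q}\le U_{i-1}+C\varrho^2.$$

*Proof:* Abbreviate $\mu_k=\mu_{k,i-1}$, $\lambda_k=\lambda_{k,i}$ and $\eta=\eta_i$. The $g_k$ assign equal probabilities to every question: their topic marginals coincide, and $B_\varrho$ meets no landmark boundary. By (1), (12), $Y_i\ge0$ and $\log y\le y-1$,

$$0\le U_i\le U_{i-1}+\sum_kv_k\big[\mu_k(e^{\eta\lambda_k}-1)-\eta g_k(\lambda_k)\big].$$

Let $\bar p=\sum_kv_k\mu_k(B_\varrho^c)$ and $U'=U_{i-1}-\bar p$. The right side equals

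$$U'+\Xi+\sum_kv_k\int_{B_\varrho^c}e^{\eta\lambda_k}d\mu_k,\tag{23}$$

where

$$\Xi=\sum_kv_k\Big[\int_{B_\varrho}(e^{\eta\lambda_k}-1-\eta\lambda_k)\,d\mu_k+\eta\int_{B_\varrho}\lambda_k\,d(\mu_k-g_k)\Big].$$

Since $q\eta\le1$, we have $\|e^{\eta\lambda_k(\theta)}\|_{L^q}\le1$ for every $\theta$. By Minkowski's inequality, the last term of (23) has $L^q$ norm at most $\bar p$.

Next, $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ and the Cauchy–Schwarz inequality give

$$U'=\varrho^2+\sum_kv_k\int_{B_\varrho}\Big(g_k\log\frac{g_k}{\mu_k}-g_k+\mu_k\Big)\ge\varrho^2+\frac14\sum_kv_k\Big(\int_{B_\varrho}|\mu_k-g_k|\Big)^2.$$

For small $\varrho$, Assumption 1 gives, uniformly on $B_\varrho$,

$$|\mathbb E\lambda_k|\le C\varrho^2,\qquad\|\lambda_k\|_{L^2}\le C\varrho,\qquad\|e^{\eta\lambda_k}-1-\eta\lambda_k\|_{L^2}\le C\varrho^2.$$

Thus $|\mathbb E\Xi|\le C\varrho^2$ and $\mathbb E\Xi^2\le C\varrho^2U'$. It follows that

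$$\|U'+\Xi\|_{L^q}\le\|U'+\Xi\|_{L^2}\le U'+C\varrho^2.$$

Adding $\bar p$ proves the lemma. ∎

Stop $U_i$ when it first reaches $1/\log m$, or at time $a+2T$. Lemma 6 also holds for the stopped process. Iterating it shows that the final value has $L^q$ norm at most $2m^{-\kappa}+CT\varrho^2\le Cm^{-\kappa}\log^4m$. By Markov's inequality, the level $1/\log m$ is reached with probability at most $(Cm^{-\kappa}\log^5m)^q$.

There are $O(m^\kappa)$ choices of $a$, and $q-1\ge c\log^{-2/3}m$. The probability that the level is reached for some $a$ is therefore at most

$$Cm^{-\kappa(q-1)}\log^{10}m\le Ce^{-c\log^{1/3}m}\log^{10}m.$$

This is summable over powers of two.

Every $n\in[m,2m)$ belongs to one of the intervals $[a+T,a+2T)$. By the Borel–Cantelli lemma and Pinsker's inequality, almost surely there are instants $\tau=\tau(n)$ such that

$$0\le n-\tau\le Cn^{1-\kappa},\qquad\|\mu_{k,n}-g_{k,\tau}\|_{\sf TV}\to0.$$

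The law $g_{k,\tau}$ is within $o(1)$ in total variation of $\mathcal N(\bar x_k(\tilde s_\tau)/N_\tau,\Sigma_k/N_\tau)$. By (8) and (10),

$$\tilde s_\tau-s_n=o(\sqrt n),\qquad n/N_\tau=1+O(\log^{-2/3}n),\qquad s_n=O(\sqrt{n\log n}).$$

The mean of this Gaussian therefore differs from $\bar x_k(s_n)/n$ by $o(n^{-1/2})$, and its covariance is $(1+o(1))\Sigma_k/n$. This proves Theorem 1. ∎

## Appendix E: Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1:* By (7), $\sum_kv_k\Sigma_k^{-1}=I_{\sf ave}$. In particular, $I_{\sf ave}$ is positive definite.

If the topics span $\mathbb R^d$, matched vectors are equal. Then (6) gives $\bar x_k(s)=I_{\sf ave}^{-1}\sum_\ell v_\ell s_\ell$, which is part 1.

Since $(\Sigma_k)$ is matched and $M\mapsto u_j^\top M^{-1}u_j$ is convex on positive definite matrices,

$$u_j^\top\Sigma_ku_j=\sum_\ell v_\ell\,u_j^\top\Sigma_\ell u_j\ge u_j^\top I_{\sf ave}^{-1}u_j.$$

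This is part 2. For a single topic, (7) gives

$$(u^\top\Sigma_\ell u)^{-1}=\min_{u^\top x=1}x^\top\Sigma_\ell^{-1}x=\min_{u^\top x=1}x^\top I_\ell x+\zeta_{\ell,1}.$$

The left side does not depend on $\ell$. Averaging with the weights $v_\ell$ gives part 3. ∎

*Proof of Theorem 2:* Suppose $J=d(d+1)/2$. The matrices $u_ju_j^\top$ form a basis of the symmetric matrices, so matched matrices are equal. Assumption 3 reduces to positive definiteness of $I_{\sf ave}$, and Proposition 2 supplies Assumption 4. Problem (5) gives $\Sigma_k=I_{\sf ave}^{-1}$. The topics also span $\mathbb R^d$, so the center is $\widehat\theta_n$. The Gaussians in Theorem 1 and Proposition 1 coincide, which proves part 1.

Suppose $J<d(d+1)/2$. Choose a symmetric $M\ne0$ orthogonal to every $u_ju_j^\top$. Any positive semidefinite matrices $I_k$ are the Fisher matrices of the model $\xi_k\sim\mathcal N(I_k^{1/2}\theta,\mathrm{Id})$, for which $\Theta_k=\Theta\cap\ker I_k$.

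First take $I_1=\mathrm{Id}+\epsilon M\succ0$ with $\epsilon>0$, and $I_k=\mathrm{Id}$ for $k\ge2$. Then Theorem 1 applies. Losslessness would require $\Sigma_1^{-1}=I_{\sf ave}$. By (7), this would put $I_1-I_{\sf ave}=\epsilon(1-v_1)M$ in the span of the $u_ju_j^\top$, which is impossible.

Next write $M=M_+-M_-$, where $M_\pm\succeq0$ have orthogonal ranges. Let $I_1$ be the orthogonal projector onto $\ker M_+$, and let $I_k$ be the orthogonal projector onto $\ker M_-$ for $k\ge2$. The kernels of $I_1$ and $I_2$ intersect trivially, so the model is globally identifiable. The nonzero family $(M_+,M_-,\dots,M_-)$ violates Assumption 3. ∎

## Appendix F: Proof of Theorem 3

*Part 1.* Applying Lemma 3 on dyadic intervals shows that $D_n+\sigma_n\le n^{-1}\log^3n$ on a set of times of density one. At these times, Lemma 5 and the Cauchy–Schwarz inequality give

$$\big|\psi_{k,n}(|\theta|)-g_{k,n}(|\theta|)\big|\le CH(\psi_{k,n},g_{k,n})\sqrt{\sigma_n+g_{k,n}(|\theta|^2)}=o(n^{-1/2}).$$

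Also, $g_{k,n}(|\theta|)\le C(1+|\Delta_n|)/\sqrt n$. The law of the iterated logarithm and (10) give $|\Delta_n|=O(\sqrt{\log\log n})$, which proves part 1.

*Part 2.* Let $(M_k)$ violate Assumption 3, scaled so that $M_k\preceq\mathrm{Id}$. Let $Z$ be uniform on the unit ball, and let $\omega_k$ be the law of

$$x=(\mathrm{Id}+n^{2/25}M_k)^{1/2}Z.$$

These laws are supported in $B_{2n^{1/25}}$ and have identical topic marginals. The differential entropy of $\omega_k$ is $\frac1{25}\operatorname{rank}(M_k)\log n+O(1)$.

Since $I_kM_k=0$, the projection of $x$ onto the range of $I_k$ has norm at most one under $\omega_k$. The vector $\Delta_{k,n}$ lies in that range almost surely. Integrating (17), we see that the ridge terms cancel and

$$0\le\sum_kv_k\mathrm{KL}(\omega_k\|\nu_k)\le\Gamma_n-c\log n+C\sqrt{\log n}.$$

Thus $\Gamma_n\ge c_4\log n$ for large $n$, with $c_4>0$ deterministic.

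By Lemma 3, $D_n\le n^{-1}\log^2n$ on a set of times of density one. Suppose that, at such a time, $r_n\le\epsilon\sqrt{\log n/n}$ for a fixed $\epsilon\le\frac12$. Take $R=\sqrt{\log n}$. Markov's inequality gives $p(R)\le\epsilon$, and (18) gives $\mathcal E=o(1)$. In addition, $\nu_k(|\Delta_{k,n}^\top x|)\le C\epsilon\log n$.

By (17), Lemma 4 applies with $W=C\log n$. Integrating (17) against $\nu_k$ over $B_R$ therefore gives

$$\sum_kv_k\int_{B_R}\nu_k\log\nu_k\le\big(C\epsilon-c_4/2+o(1)\big)\log n.$$

By Jensen's inequality, the left side is at least $-1-\log|B_R|=-O(\log\log n)$. For a sufficiently small deterministic $\epsilon$, these bounds are incompatible for large $n$. Hence $r_n>\epsilon\sqrt{\log n/n}$ at all large times in that set. ∎
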